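# Optimal Tracking of a Changing Hyperplane with Rules Controlled by the Number of Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a Perceptron-like algorithm whose rules depend only on its number of mistakes can follow a separating hyperplane that changes at unknown times. Let $B$ be the sum of the Perceptron mistake bounds of the periods between changes. We show that a single change can make the power-law rules of MICRA fail forever, whereas a suitable non-monotone rule, with no tuning, makes at most $B\log_2B+3B$ errors. This is optimal up to the linear term. Every deterministic algorithm that keeps one weight vector and sees the data through inner products can be forced to make $B\log_2B-21B$ errors, even in three dimensions and even if it knows $B$. With $r$ weight vectors the optimal number of errors is $\Theta(B+r^{-1}B\log B)$.

## 1. Introduction

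Tsampouka and Shawe-Taylor (2007) showed that a Perceptron-like algorithm (PLA) can approximate the maximum margin without consulting the length of its weight vector. In their algorithm, MICRA, the effective learning rate and the margin threshold are prescribed powers of the number of mistakes. A mistake counter, however, can only advance, whereas a weight vector shortens when new data contradict it. One would therefore expect the price of discarding the length to appear when the separating hyperplane changes during the run. Here we determine that price and find that, for the best rule, it vanishes to leading order.

Suppose the data consist of consecutive segments with margins $\gamma_1,\dots,\gamma_k$ and have length at most $R$. A Perceptron restarted at every change makes at most $B=\sum_iR^2/\gamma_i^2$ errors (Novikoff, 1962). When the changes are not announced, the known algorithms with one weight vector project or shrink it (Herbster & Warmuth, 2001; Kivinen et al., 2004; Cavallanti et al., 2007). The closest to our work is the Shifting Perceptron of Cavallanti et al., whose shrinking factor depends on the number of mistakes. Such methods give bounds linear in $k$ when suitably tuned, but we shall see that the Shifting Perceptron makes $\Omega(B^{3/2})$ errors in the worst case however its parameter is chosen as a function of $B$.

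A second approach runs logarithmically many learners in parallel (Hazan & Seshadhri, 2009; Daniely et al., 2015). György et al. (2012) and Lu and Hazan (2022) trade regret against the number of learners, and the latter also prove a limitation of their own technique. We know of no earlier lower bound superlinear in $B$ that applies to all PLAs.

Our algorithm restarts MICRA after $1,2,1,4,1,2,1,8,\dots$ mistakes. The idea is borrowed from the universal restart strategy of Luby et al. (1993) for Las Vegas algorithms, which also carries an unavoidable logarithmic overhead. Our main result is that this rule is optimal, leading constant included, among all PLAs, whether or not they restart or use the length.

Section 2 describes the setting and the failure of MICRA. Section 3 analyses the new rule. Section 4 proves its optimality and determines what additional weight vectors can gain. Section 5 concludes.

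## 2. Perceptron-Like Classifiers on Changing Data

In each trial the algorithm receives an instance $\boldsymbol x$, predicts its label $l=\pm1$ and is then told the label. A wrong prediction is an *error*. The reflected pattern is $\boldsymbol y=l\boldsymbol x$. We assume that a bound $R$ on the lengths is known and rescale so that $R=1$.

The directional margin of a set of patterns is $\gamma=\max_{\|\boldsymbol w\|=1}\min_{\boldsymbol y}\boldsymbol w\cdot\boldsymbol y$. A sequence has *complexity at most $B$* if it can be divided into consecutive segments with margins $\gamma_i>0$ such that
$$\sum_{i=1}^k\gamma_i^{-2}\le B .$$
Each term is at least 1, so we assume $B\ge1$. The algorithm is told neither the segments nor their margins.

A *mistake-controlled rule* keeps a unit vector $\boldsymbol u_t$, initially in the direction of the first pattern, and predicts by the sign of $\boldsymbol u_t\cdot\boldsymbol x$. A *mistake* occurs when $\boldsymbol u_t\cdot\boldsymbol y\le C(t)$, and it triggers the update
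$$\boldsymbol u_{t+1}=\frac{\boldsymbol u_t+\eta_t\boldsymbol y}{\|\boldsymbol u_t+\eta_t\boldsymbol y\|}.\tag{1}$$
The threshold $C(t)\ge0$ and the effective learning rate $\eta_t>0$ depend only on the number $t$ of mistakes. The first trial counts as a mistake, so every error is a mistake. We allow $\eta_t=\infty$, meaning $\boldsymbol u_{t+1}=\boldsymbol y/\|\boldsymbol y\|$, and leave the direction unchanged if the denominator vanishes. MICRA$^{\epsilon,\zeta}$ is the rule $\eta_t=\eta t^{-\zeta}$, $C(t)=\beta t^{-\epsilon}$.

We compare these rules with a much larger class. An *$r$-vector algorithm* stores $r$ vectors, initially zero. In each trial it is given $\boldsymbol x\cdot\boldsymbol x$ and the inner products of $\boldsymbol x$ with the stored vectors. After predicting and receiving the label, it replaces each stored vector by a linear combination of the stored vectors and $\boldsymbol x$. Its predictions and coefficients are arbitrary deterministic functions of all the numbers and labels received so far. In particular, it can compute the lengths and mutual inner products of its vectors, and it may update in any trial.

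The case $r=1$ contains all mistake-controlled rules, the Perceptron, the Shifting Perceptron, ALMA$_2$ (Gentile, 2001) and ROMMA (Li & Long, 2002). We write $M_r(B)$ for the least number of errors that an $r$-vector algorithm, designed with knowledge of $B$, can guarantee on all sequences of complexity at most $B$. Our upper bounds hold in every dimension and our lower bounds in every dimension at least $r+2$.

**Example 1** MICRA makes infinitely many errors on some sequence with two segments, whatever its positive parameters. Let the first segment consist of orthonormal patterns. Each is a mistake, so after finitely many we have $\eta_t,C(t)\le0.1$. Choose a plane with coordinates in which the current direction is $(1,0)$, and present alternately
$$\boldsymbol y'=(0,1),\qquad\boldsymbol y''=(-\tfrac12,-\tfrac12).$$
The vector $(-3,1)/\sqrt{10}$ has margin $1/\sqrt{10}$ on this pair.

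Write $\boldsymbol u_t=(1,z)/\sqrt{1+z^2}$ and suppose that $-0.1\le z\le0.25$ before $\boldsymbol y'$ is presented. An update on $\boldsymbol y'$ occurs if $z\le0$, and only if $z\le0.11$. It raises $z$ by $\eta_t\sqrt{1+z^2}\in[\eta_t,0.11]$, so $z$ stays in the range. The pattern $\boldsymbol y''$ is then an error. If $\eta'\le\eta_t$ is the rate now in force and $\kappa=\eta'\sqrt{1+z^2}/2$, the update lowers $z$ by $\kappa(1-z)/(1-\kappa)\in(0,\eta')$. Over the two trials, therefore, $z$ does not decrease if it was non-positive, and otherwise it decreases by less than $0.1$. Hence $z$ never leaves the range, and $\boldsymbol y''$ is an error every time.

The convergence theorem for MICRA is not contradicted, since it requires initialisation by a pattern of the set being learnt. Local minima of on-line learning with decaying rates were discussed in a stochastic setting by Barkai et al. (1995).

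## 3. The Restarted Mistake-Controlled Rule Algorithm

Let $\nu(p)$ be the largest power of 2 dividing $p$. We divide the mistakes into consecutive *runs*, the $p$-th consisting of $\nu(p)$ mistakes. Fix $0<\alpha\le1$ and put $\beta=\alpha^{-1}-1$. If mistake $t$ is the $n$-th of run $p$, we set
$$C(t)=\frac{\beta}{\sqrt n},\qquad\eta_t=\begin{cases}1/\sqrt n,&n<\nu(p),\\ \infty,&n=\nu(p).\end{cases}\tag{2}$$
Both $n$ and $p$ are functions of $t$, so the rule is mistake-controlled. Within a run it is MICRA$^{1/2,1/2}$. If only errors matter we take $\alpha=1$, which leaves no parameter.

**Theorem 1** *On a sequence of complexity at most $B$, rule (2) makes at most $B_\alpha\log_2B_\alpha+3B_\alpha$ mistakes, where $B_\alpha=B/\alpha^2$. In particular,*
$$M_1(B)\le B\log_2B+3B .$$
*Moreover, if the current run began within the current segment $i$, every pattern that causes no update satisfies $\boldsymbol u_t\cdot\boldsymbol y>(1-\alpha)\gamma_i$.*

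**Proof** Suppose the first $n$ mistakes of a run lie in one segment, with margin $\gamma$ and optimal direction $\boldsymbol w$. We claim that the resulting direction $\boldsymbol u$ satisfies
$$\boldsymbol u\cdot\boldsymbol w\ge\alpha\gamma\sqrt n .\tag{3}$$
This holds for $n=1$. For a further mistake $\boldsymbol y$ of the same run and segment,
$$(\sqrt n\,\boldsymbol u+\boldsymbol y)\cdot\boldsymbol w\ge\alpha\gamma(n+1+\beta),\qquad\|\sqrt n\,\boldsymbol u+\boldsymbol y\|^2\le n+1+2\beta .$$
Since $(n+1+\beta)^2\ge(n+1)(n+1+2\beta)$, the claim follows by induction. From (3) we get $n\le(\alpha\gamma)^{-2}$. Hence $\beta/\sqrt n\ge(1-\alpha)\gamma$, which proves the last assertion.

Put $b_i=(\alpha\gamma_i)^{-2}$, and let $N_i$ be the number of completed runs lying entirely in segment $i$. Their indices are consecutive. If $2^a\le N_i<2^{a+1}$, one of the indices is divisible by $2^a$, and so $b_i\ge2^a$. Thus $N_i+1\le2b_i$, which also holds when $N_i=0$.

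At most $k-1$ runs meet more than one segment, and at most one run is incomplete. The number of runs is therefore at most $\sum_i(N_i+1)\le2B_\alpha$. Writing $\nu(p)=1+\sum_{a\ge1,\;2^a\mid p}2^{a-1}$, we bound the number of mistakes by
$$\sum_{p\le2B_\alpha}\nu(p)\le2B_\alpha+\sum_{1\le a\le\log_2(2B_\alpha)}2^{a-1}\,\frac{2B_\alpha}{2^a}\le B_\alpha\log_2B_\alpha+3B_\alpha .\qquad\Box$$

On a fixed training set the rule thus converges to a fraction greater than $1-\alpha$ of the maximum margin. Bounds of the form $\alpha^{-2}\gamma^{-2}$ for a single run are familiar (Gentile, 2001; Panagiotakopoulos & Tsampouka, 2012).

**Remark 1** The same count covers noise and gradual drift if each run uses the ordinary Perceptron. Let $\boldsymbol w_1,\boldsymbol w_2,\dots$ be comparison vectors, one per trial, of length at most $U>0$. Let $L=\sum_s\max(0,1-\boldsymbol w_s\cdot\boldsymbol y_s)$ and $S=\sum_s\|\boldsymbol w_{s+1}-\boldsymbol w_s\|$. Divide the trials greedily into at most $1+S/U$ segments, each with internal shift at most $U$, and let $L_i$ be their losses.

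During a run of $n$ mistakes the weight vector has length at most $\sqrt n$. If the run lies in segment $i$, summation by parts gives $n-L_i\le2U\sqrt n$, whence $n\le b_i:=2L_i+4U^2$. Also $b_i\ge1$, because $L_i\ge1-U$. The bound $B\log_2B+3B$ therefore holds with $B=2L+4U(U+S)$, without knowledge of $L$, $U$ or $S$.

**Algorithm 1** Restarted MICRA

```
Fix: β = 1/α − 1
Initialise: p = 1, n = 1, u = y/‖y‖ for the first pattern y
for each subsequent pattern y do
  if u·y ≤ β/√n then
    if n < ν(p) then
      u ← (√n u + y)/‖√n u + y‖,  n ← n + 1
    else
      u ← y/‖y‖,  n ← 1,  p ← p + 1
    end if
  end if
end for
```

## 4. Comparison with Other Algorithms

Fix an $r$-vector algorithm and a number $T$ of trials. We call a sequence *blind* if each pattern is a unit vector orthogonal to all the stored vectors and each label is opposite to the prediction. The definition is not circular, because the numbers received before predicting do not depend on the sign of the instance. On a blind sequence every trial is an error, and the labels and update coefficients are the same on all blind sequences. Orthogonal responses are a classical device (Nemirovski & Yudin, 1983). Our task is to find a blind sequence of small complexity.

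One blind sequence is the standard basis $\boldsymbol e_1,\dots,\boldsymbol e_T$ of $\mathbb R^T$. Let $V_t$ be the span of the stored vectors after $t$ trials on this sequence, and let $P_t$ be the orthogonal projector onto $V_t$. Then
$$V_0=\{\boldsymbol 0\},\qquad V_t\subseteq V_{t-1}\oplus\mathbb R\boldsymbol e_t,\qquad\dim V_t\le r.\tag{4}$$
Define
$$h(s,t)=\|P_t(\boldsymbol e_{s+1}+\dots+\boldsymbol e_t)\|,\qquad h(s,s)=0 .$$
The *cost* of an interval of integers $[s,s']$ is $1+\max_{s\le t\le s'}h(s,t)^2$. The cost of a partition into intervals is the sum of the costs of its parts.

**Lemma 1** *If $[0,T-1]$ has a partition of cost at most $B$, then every space of dimension at least $r+2$ contains a blind sequence of length $T$ and complexity at most $B$.*

**Proof** We choose $\boldsymbol y_1,\boldsymbol y_2,\dots$ in turn, and let $Y$ be the linear map $\boldsymbol e_j\mapsto\boldsymbol y_j$. As long as the sequence is blind, the stored vectors after $t$ trials span $YV_t$. Moreover, $Y$ is an isometry on $V_t$. Indeed, if it is an isometry on $V_{t-1}$, then it is one on $V_{t-1}\oplus\mathbb R\boldsymbol e_t$, since $\boldsymbol y_t$ is a unit vector orthogonal to $YV_{t-1}$.

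Let $[s,s']$ be a part of cost $b$, and put $\gamma=b^{-1/2}$. After trial $s$ choose a unit vector $\boldsymbol w$ orthogonal to $YV_s$. Suppose that $s\le t\le s'$ and that $\boldsymbol w\cdot\boldsymbol y_j=\gamma$ for $s<j\le t$. By (4), every $\boldsymbol v\in V_t$ satisfies
$$\boldsymbol w\cdot Y\boldsymbol v=\gamma\,\boldsymbol v\cdot(\boldsymbol e_{s+1}+\dots+\boldsymbol e_t).$$
The projection of $\boldsymbol w$ onto $YV_t$ thus has length $\gamma h(s,t)$. Its projection onto the orthogonal complement has squared length $1-\gamma^2h(s,t)^2\ge\gamma^2$. That complement has dimension at least 2, so it contains a unit vector $\boldsymbol y_{t+1}$ with $\boldsymbol w\cdot\boldsymbol y_{t+1}=\gamma$. Hence trials $s+1,\dots,s'+1$ form a segment of margin at least $b^{-1/2}$. $\Box$

**Comparison with PLAs:** On a blind sequence a PLA learns nothing from the numbers it receives except how many errors it has made. It is then, in effect, mistake-controlled, and it remains to show that no schedule improves substantially on (2).

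**Theorem 2** *For every $B\ge1$ we have $M_1(B)\ge B\log_2B-21B$.*

**Proof** We may assume $B>2^{21}$. Put
$$J=\lfloor\log_2B\rfloor-18,\qquad T=\lfloor(J-\tfrac32)B\rfloor\ge B\log_2B-21B .$$
Let $B^*$ be the least cost of a partition of $[0,T-1]$. By Lemma 1 it suffices to prove that $B^*\le B$.

If $V_t=\{\boldsymbol 0\}$ for some $t\ge1$, replace it by $\mathbb R\boldsymbol e_t$. This preserves (4) and can only increase costs. Each $V_t$ with $t\ge1$ is then spanned by a unit vector
$$\boldsymbol v_t=c_t\boldsymbol v_{t-1}+\sigma_t\boldsymbol e_t,\qquad c_t^2+\sigma_t^2=1,$$
where $\boldsymbol v_0=\boldsymbol 0$ and $c_1=0$. We choose signs so that $\sigma_t\ge0$. Let $H_t$ be the $\ell_1$-norm of $\boldsymbol v_t$, so that $H_0=0$ and $H_t=|c_t|H_{t-1}+\sigma_t$. The $j$-th coordinate of $\boldsymbol v_t$ has modulus at most $\sigma_j$, and therefore
$$h(s,t)\le H_t,\qquad h(s,t)\le\sigma_{s+1}+\dots+\sigma_t .\tag{5}$$
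We also have
$$H_t^2\le H_{t-1}^2+1,\qquad\sigma_t\le H_{t-1}-H_t+\frac2{H_{t-1}} .\tag{6}$$
The first inequality is Cauchy–Schwarz. The second, used only for $t\ge2$, follows from $|c_t|\le1-\sigma_t^2/2$, which gives
$$H_t-H_{t-1}+\sigma_t\le2\sigma_t-\tfrac12\sigma_t^2H_{t-1}\le2/H_{t-1}.$$

By (5), an interval $[s,s']$ kept whole costs at most $1+\max_{s\le t\le s'}H_t^2$. Alternatively we may *split* it. A part beginning at $a$ is then followed by a new part at the first $t$ with $\sigma_{a+1}+\dots+\sigma_t>1$. Each part costs at most 2, so splitting costs at most
$$2+2(\sigma_{s+1}+\dots+\sigma_{s'}).\tag{7}$$

For $\mu\ge4$, a *$\mu$-peak* is a maximal interval $I=[s,s']\subseteq[0,T-1]$ on which $H_t>\mu$. Necessarily $s\ge1$ and $H_{s-1}\le\mu$, so (6) gives
$$\max_{t\in I}H_t^2\le\mu^2+|I| .\tag{8}$$
Furthermore $H_s-H_{s'}\le\sqrt{\mu^2+1}-\mu\le\frac12$. Inserting the second inequality of (6) into (7), we find that splitting a peak costs at most
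$$3+4\sum_{t\in I}H_t^{-1}.\tag{9}$$
Thus a high peak takes long to build, but it is cheap to split.

We now construct $J$ partitions, using the decreasing levels $\mu_j=4(J-j)^3$ for $0\le j<J$. Start with $A_0=\emptyset$. Given $A_j$, let $Z_j$ be the union of the $\mu_j$-peaks that meet $A_j$, and call the maximal intervals of $[0,T-1]\setminus Z_j$ *gaps*. In each gap where $H_t$ somewhere exceeds $\mu_j$, select a $\mu_j$-peak containing a maximiser of $H_t$ over that gap. This peak lies inside the gap. Let $A_{j+1}$ be the union of $Z_j$ and the selected peaks.

By induction, $A_j\subseteq Z_j\subseteq A_{j+1}$, the set $Z_j$ consists of at most $2^j-1$ peaks, and there are at most $2^j$ gaps. Put $T_j=|A_{j+1}\setminus A_j|$, so that $\sum_jT_j\le T$.

The $j$-th partition keeps the gaps whole and splits the peaks of $Z_j$. By (8), the gaps cost at most
$$2^j(1+\mu_j^2)+|A_{j+1}\setminus Z_j| .$$
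We have $H_t>\mu_i$ on $A_{i+1}\setminus A_i$, and $H_t>4$ on $Z_j$. By (9), the peaks therefore cost at most
$$3\cdot2^j+4\sum_{i<j}\frac{T_i}{\mu_i}+|Z_j\setminus A_j| .$$
Adding the two bounds, we obtain
$$B^*\le T_j+4\sum_{i<j}\frac{T_i}{\mu_i}+2^j(\mu_j^2+4),\qquad0\le j<J.\tag{10}$$

Multiply (10) by $\omega_j=1-4(J-1-j)/\mu_j\in(0,1]$ and sum over $j$. The coefficient of $T_i$ on the right is at most $\omega_i+4(J-1-i)/\mu_i=1$. Writing $m=J-j$, we also have
$$\sum_j\omega_j\ge J-\sum_{m\ge1}\frac{m-1}{m^3}\ge J-\frac12$$
and, since $\sum_{m\ge1}m^62^{-m}=9366$,
$$\sum_j2^j(\mu_j^2+4)\le2^J\sum_{m\ge1}\frac{16m^6+4}{2^m}<2^{J+18}\le B .$$
Consequently $(J-\frac12)B^*\le T+B\le(J-\frac12)B$. $\Box$

**Remark 2** A good rule cannot be monotone. On a blind sequence the effective learning rate of update $t$ is $\sigma_t/|c_t|$. If this is non-increasing, then so is $\sigma_t$, and induction on $H_t\le(1-\sigma_t^2/2)H_{t-1}+\sigma_t$ gives $H_t\le2/\sigma_t$. Keep whole the initial interval ending at the last $t\le T-1$ with $\sigma_t\ge T^{-1/3}$, and split the rest. The cost is at most $3+6T^{2/3}$, so the algorithm makes $\Omega(B^{3/2})$ errors.

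This applies to every update $\boldsymbol a\leftarrow\lambda_t\boldsymbol a+\boldsymbol y$ with $\lambda_t\ge0$ non-decreasing, because $\|\boldsymbol a\|=1/\sigma_t$ is then non-decreasing on blind sequences. The Shifting Perceptron has this form. For the ordinary Perceptron $\sigma_t=t^{-1/2}$, and (7) gives $\Omega(B^2)$ errors.

**Comparison with Committees:** Theorem 2 shows that no amount of scalar memory removes the logarithm. Additional vectors do reduce it, at the following rate.

**Theorem 3** *With absolute constants, for all $r\ge1$ and $B\ge1$,*
$$M_r(B)=\Theta\!\left(B+\frac{B\log B}{r}\right).$$
*The upper bound is attained without knowledge of $B$, by a committee of Perceptrons whose lifetimes are controlled by the number of errors.*

**Proof** We begin with the lower bound. Partitioning into single points gives $M_r(B)\ge\lfloor B\rfloor$, so we may assume $B\ge64$.

Let $Q_t$ be the projector onto the orthogonal complement of $V_t$ in $\mathrm{span}(\boldsymbol e_1,\dots,\boldsymbol e_t)$. For $t>T$ set $P_t=0$ and $Q_t=I$. By (4) the ranges of the $Q_t$ increase with $t$. For $t\ge s$ we have $\boldsymbol e_s=P_t\boldsymbol e_s+Q_t\boldsymbol e_s$, so $\|P_t\boldsymbol e_s\|$ is non-increasing in $t$ from $s$ onwards. We claim that
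$$\sum_{i\ge0}2^{i/2}S_i\le5rT,\qquad\text{where }S_i=\sum_{s=1}^T\|P_{s+2^{i+2}}\boldsymbol e_s\| .\tag{11}$$
This is a time-varying analogue of the Besov estimates for Hankel operators of finite rank (Peller, 2003). We prove it directly.

For $j\ge0$, with $\|\cdot\|_F$ the Frobenius norm, define
$$d_{s,j}=\|(Q_{s+2^{j+3}}-Q_{s+2^{j+2}})\boldsymbol e_s\|,\qquad F_{t,j}=\|(Q_{t+2^{j+3}}-Q_{t+2^{j+1}})P_t\|_F,$$
$$G_{t,j}^2=\sum_{s:\;2^j\le t-s<2^{j+1}}\|P_t\boldsymbol e_s\|^2 .$$
The projectors $Q_{t+2^{j+3}}-Q_{t+2^{j+1}}$ sum over $j$ to at most $2I$, and $\operatorname{tr}P_t\le r$. Hence $\sum_jF_{t,j}^2\le2r$ and $\sum_jG_{t,j}^2\le r$.

If $2^j\le t-s<2^{j+1}$, the projector in $d_{s,j}$ annihilates $Q_t\boldsymbol e_s$ and is dominated by $Q_{t+2^{j+3}}-Q_{t+2^{j+1}}$. Therefore $d_{s,j}\le F_{t,j}\|P_t\boldsymbol e_s\|$. Averaging over these $2^j$ values of $t$, and applying Cauchy–Schwarz first in $s$ and then in $j$, we get
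$$\sum_j2^{j/2}\sum_sd_{s,j}\le\sum_{t=1}^T\sum_jF_{t,j}G_{t,j}\le\sqrt2\,rT .$$
Telescoping $I-Q_{s+2^{i+2}}$ gives $\|P_{s+2^{i+2}}\boldsymbol e_s\|\le\sum_{j\ge i}d_{s,j}$. Since $\sum_{i\le j}2^{i/2}\le(2+\sqrt2)2^{j/2}$, this proves (11).

Now fix $i$ and put $n=2^{i+4}$. Partition $[0,T-1]$ greedily, following a part that begins at $s$ by a new part at the first $t$ with $h(s,t)\ge\sqrt n$. Each part costs at most $n+1$. In such an $h(s,t)$, the basis vectors $\boldsymbol e_p$ with $p>t-n/4$ together contribute at most $\sqrt n/2$. Hence
$$\sum_{s<p\le t}\|P_{p+n/4}\boldsymbol e_p\|\ge\sqrt n/2 .$$
There are thus at most $1+2S_i/\sqrt n$ parts, and their total cost is at most $2^{i+5}+16\cdot2^{i/2}S_i$.

Take $J=\lfloor\log_2B\rfloor-5$ and $T=\lfloor BJ/(160r)\rfloor$. By (11), some $i<J$ gives a cost of at most $2^{J+4}+80rT/J\le B$. Lemma 1 yields $M_r(B)\ge T$, which completes the lower bound.

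For the upper bound, divide the committee's errors into phases $K=1,2,\dots$. Phase $K$ consists of $2^K$ errors, indexed in increasing order by the binary words of length $K$. Let $q\ge1$ be the least integer with $2^q\ge16K/r$, so that $2^q\le2+32K/r$. Call the word $10\cdots0$ of length $q$ the *marker*.

A *term* is the set of all words with a given prefix, where the prefix consists of a word containing fewer than $r$ markers, followed by a marker, and leaves at least five digits free. Markers cannot overlap, so each word belongs to at most $r$ terms. The number of terms is at most $\sum_{j\ge5}2^{K-q-j}=2^{K-q-4}$.

Each term has its own Perceptron, which starts from the zero vector with voting weight 1. It serves while the index of the next committee error belongs to its term, so $r$ vectors suffice. The committee predicts by weighted majority (Littlestone & Warmuth, 1994), with ties and empty votes resolved as $+1$. Nothing changes unless the committee errs. When it does, each serving member that was wrong makes a Perceptron update and has its weight halved, and each that was right has its weight multiplied by $3/2$. The sum of the weights of all terms of the phase never increases.

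Consider a completed phase. Call a term of size $L\ge32$ *good* if its Perceptron was wrong on at most $L/4$ of the term's errors. Its final weight is then at least $(27/16)^{L/4}\ge L$. The good terms therefore have total size at most $2^{K-q-4}$.

The errors of this phase that fall in segment $i$, if there are any, form an interval of words. At least a quarter of this interval is occupied by a block $D_i$ consisting of all words with some prefix $z_i$. Thus $\sum_i|D_i|\ge2^K/4$. Each block falls under at least one of the following cases.

1. We have $|D_i|\le2^{q+4}$. Then $|D_i|\le2^{q+4}\gamma_i^{-2}$.
2. The prefix $z_i$ contains at least $r$ markers. A word contains on average at most $K2^{-q}\le r/16$ markers, so such blocks have total size at most $2^K/16$.
3. The prefix $z_i$ followed by the marker defines a good term. That term has size $2^{-q}|D_i|$, so such blocks also have total size at most $2^K/16$.
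4. The prefix $z_i$ followed by the marker defines a term that is not good. Its Perceptron made more than $2^{-q-2}|D_i|$ updates, all within segment $i$. Novikoff's bound gives $|D_i|\le2^{q+2}\gamma_i^{-2}$.

Summing, we obtain $2^K/8\le2^{q+4}B$, and so
$$2^K\le256\,B\,(1+16K/r).$$
In particular $2^K/K=O(B)$, whence $K=O(\log2B)$ and $2^K=O(B+r^{-1}B\log B)$. If $K$ is the last completed phase (or $K=0$ if there is none), the committee has made fewer than $2^{K+2}$ errors. $\Box$

## 5. Conclusions

We have shown that the optimal number of errors for tracking with one weight vector is $B\log_2B+O(B)$, and that a rule depending only on the number of mistakes attains it. The length of the weight vector, the value of $B$ and the whole history of inner products can together improve the worst-case guarantee by at most $24B$. What makes the known rules inefficient on changing data is the monotonicity of their effective learning rate. Reducing the leading term requires more vectors, and $r$ of them reduce it by a factor of order $r$ until the bound becomes linear. Our lower bounds concern deterministic algorithms with inner-product access. Randomised algorithms, and the leading constant for $r\ge2$, are not settled here.
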